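\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxed,linesnumbered,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Nearest Neighbor Search through Comparisons:\\ A Short Proof by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns exact nearest neighbor search among $n$ objects, when the only source of information is an oracle that says which of two objects is closer to a given point. If ranks obey the triangle inequality up to a factor $D$, a theorem of Tschopp and Diggavi gives a data structure of $O(n\log^2 n/\log(2D))$ bits that finds the nearest neighbor with high probability in $O(D^3\log^2 n\log\log n^{D^3})$ questions, and that is built with $n$ times as many. We give a simpler proof of this theorem. Our search starts with all objects as candidates, and discards the least promising one for as long as the next round would exceed a fixed budget. Its cost is therefore bounded by construction. Three applications of the triangle inequality show that the budget is met before the nearest neighbor comes up for removal, and the probabilistic part is an elementary union bound. The same argument, with median finding in place of sorting, gives $O(D^2\log^2 n)$ questions per search with $O(n\log^2 n)$ bits.
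\end{abstract}

\section{Introduction}
Suppose that a witness is looking through a large collection of portraits for the one that best matches a face she remembers. She cannot measure resemblance, but when shown two portraits she can point to the better match. We would like to organize the collection in advance, using judgments of the same kind, so that she needs to see only a few pairs.

In the formal version of this problem, the judgments come from an oracle, and we count the questions put to it, first in a learning phase and then during the search. No metric is assumed. What makes a fast search possible is that ranks satisfy the triangle inequality up to a factor $D$, the \emph{disorder constant} (see Section~\ref{sec:def}). The main theorem of Tschopp and Diggavi \cite{TD} bounds the cost of learning, the cost of searching and the memory in terms of $n$ and $D$. We recall it in Section~\ref{sec:ctb}, and in Section~\ref{sec:alg} we describe an elimination procedure that achieves all three bounds. The proofs, which are self-contained, are in the Appendix. The lower bound and the hashing scheme of \cite{TD} are separate results and are not treated here.

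\subsection{Relationship to published works}
The disorder constant is due to Goyal, Lifshits and Sch\"utze \cite{GLS}, whose random walk search needs all ranks to be computed beforehand. Lifshits and Zhang \cite{LZ} gave a deterministic scheme with $O(D^7n\log^2 n)$ questions for learning and $O(D^4\log n)$ for searching.

The closest work is \cite{TD}. It samples the database at densities that grow by a factor $2D$ per level, and labels every object by its closest sample on each level. Its search keeps $O(D\log n)$ samples on one level, and then examines all samples of the next level that carry one of them as a label. The analysis must show both that the right sample is examined and that few others are. For this it lists five properties of the samples, and derives them from a hitting estimate and a two-sided Chernoff bound. The conference version \cite{TDDM} refines the search cost to $O(D^3\log^2 n+D\log^2 n\log\log n^{D^3})$. We know of no other proof of the theorem. We take from \cite{TD} the labels, and the idea that the density of a sample controls ranks. What we change is the search, and with it the analysis.

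Other ingredients are familiar from metric spaces. Inserting points in random order, each by a search among those already present, is the method of the metric skip list of Karger and Ruhl \cite{KR}; see also Clarkson \cite{Cl}. Hildrum, Kubiatowicz, Ma and Rao \cite{HKMR} search a hierarchy of random samples in growth-restricted metrics. Keeping a bounded number of nodes per level is the principle of beam search, and Houle and Nett \cite{HN} analyze such a rule for their rank cover tree, in terms of the expansion rate of a metric.

\section{Definitions and Problem Statement}
\label{sec:def}
Let $\T$ be a database of $n\ge2$ objects, let $q$ be a query point, and put $X=\T\cup\{q\}$. Every $x\in X$ orders $X$ by closeness to $x$, without ties and with $x$ itself first. A \emph{question} names a point $x\in X$ and two objects of $\T$, and the oracle replies with the one that is closer to $x$. Sorting $m$ objects by closeness to $x$ thus takes $O(m\log m)$ questions.

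\begin{definition}
For $x,y\in X$, the \emph{rank} $r_x(y)\in\{0,\dots,n\}$ is the number of elements of $X$ that are closer to $x$ than $y$ is. The \emph{rank-ball} of radius $\lambda$ around $x$ is $\B_x(\lambda)=\{y\in\T: r_x(y)\le\lambda\}$.
\end{definition}
Such a ball has at most $\lambda+1$ objects, and at least $\lambda$ if $\lambda\le n$ is an integer.

\begin{definition}
The \emph{disorder constant} of $X$ is the least $D$ such that $r_x(y)\le D(\rho+\rho')$ whenever $x,y,z\in X$, $\rho\in\{r_x(z),r_z(x)\}$ and $\rho'\in\{r_y(z),r_z(y)\}$.
\end{definition}
We use only two of these four inequalities:
\begin{align}
r_x(y)&\le D\big(r_x(z)+r_z(y)\big),\label{chain}\\
r_x(y)&\le D\big(r_z(x)+r_z(y)\big).\label{fork}
\end{align}
Taking $z=x$ shows that $D\ge1$. Also $D\le n$, because $\rho+\rho'\ge1$ when $x\ne y$.

The problem is to return the object of $\T$ closest to $q$. As in \cite{TD}, the constant $D$ is known, and $q$ is fixed independently of our random choices but is not available during learning. The phrase \emph{with high probability} (w.h.p.) means with probability greater than $1-1/n$.

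\section{Contributions}
\label{sec:ctb}
Our main contribution is a short proof of the following result.

\begin{theorem}[{Tschopp and Diggavi \cite[Theorem 1]{TD}}]
\label{thm:main}
With $O(nD^3\log^2 n\log\log n^{D^3})$ questions, one can build a data structure of $O(n\log^2 n/\log(2D))$ bits from which the nearest neighbor of a given query point is found w.h.p.\ in $O(D^3\log^2 n\log\log n^{D^3})$ questions.
\end{theorem}

Two choices shorten the proof. First, we prune according to the cost of the \emph{next} round, so the number of questions needs no analysis. Second, our candidates are the database objects themselves, rather than the samples of the current level. The nearest neighbor is then a candidate from the start, and we only have to show that this one object is never discarded. No invariant about the other survivors is needed.

As a by-product, the ratio between consecutive levels is no longer tied to $D$, and the dependence on $D$ can be improved.

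\begin{theorem}
\label{thm:trade}
For every integer $b$ with $2\le b\le 2n$, there is a data structure of $O(n\log^2 n/\log b)$ bits from which the nearest neighbor of a given query point is found w.h.p.\ in $O(bD^2\log^2 n/\log b)$ questions. It is built with $O(nbD^2\log^2 n/\log b)$ questions.
\end{theorem}

The choice $b=\lceil 2D\rceil$ covers the refined search bound of \cite{TDDM}, and $b=2$ gives $O(D^2\log^2 n)$ questions. Theorem~\ref{thm:trade} is not needed for Theorem~\ref{thm:main}.

\section{Searching with Known Disorder Constant}
\label{sec:alg}
Fix an integer $b\ge2$. The number of levels and the budget per level are
\[
L=\lceil\log_b n\rceil\qquad\text{and}\qquad K=\lceil 180\,bD^2\ln n\rceil .
\]

\subsection{Hierarchical Data Structure}
List the objects in a uniformly random order $x_1,\dots,x_n$. For $0\le i\le L$, let $S_i$ consist of the first $\min(b^i,n)$ of them, so that
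\[
\{x_1\}=S_0\subseteq S_1\subseteq\dots\subseteq S_L=\T .
\]
The \emph{label} $\phi_i(x)$ of a point $x\in X$ on level $i$ is the element of $S_i$ closest to $x$. Thus $\phi_0(x)=x_1$, we have $\phi_i(x)=x$ for $x\in S_i$, and $\phi_L(q)$ is the object we are looking for. For $C\subseteq\T$, we write $\phi_i(C)$ for the set of distinct labels $\{\phi_i(y):y\in C\}$. The data structure is the table of the labels of all objects.

\subsection{Search by Elimination}
Algorithm~\ref{alg:search} computes the labels of a new point from the labels of known objects. A query is answered by the last label that $\textsc{Search}(q,L,\T)$ reports. Algorithm~\ref{alg:learn} fills in the table by calling the same procedure for one object after another.

\begin{algorithm}[ht]
\caption{$\textsc{Search}(z,k,C)$}
\label{alg:search}
\KwIn{a point $z\in X$, a level $k\le L$, and a set $C\supseteq S_k$ of objects with known labels}
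\KwOut{$\phi_1(z),\dots,\phi_k(z)$}
\For{$i\leftarrow1$ \KwTo $k$}{
  \While{$|\phi_i(C)|>K$}{
    remove from $C$ one object $y$ whose label $\phi_{i-1}(y)$ is farthest from $z$\;
  }
  sort $\phi_i(C)$ by closeness to $z$, and report its first element as $\phi_i(z)$\;
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Learning}
\label{alg:learn}
\KwIn{the objects in the random order $x_1,\dots,x_n$}
\KwOut{the table of labels}
set all labels on level $0$, and all labels of $x_1$, equal to $x_1$\;
\For{$t\leftarrow2$ \KwTo $n$}{
  let $k$ be the largest level with $x_t\notin S_k$\;
  obtain $\phi_1(x_t),\dots,\phi_k(x_t)$ from $\textsc{Search}(x_t,k,\{x_1,\dots,x_{t-1}\})$\;
  set $\phi_i(x_t)\leftarrow x_t$ for $k<i\le L$\;
}
\end{algorithm}

Ties between objects with the same label are broken arbitrarily, and $C$ never becomes empty because $K\ge1$. Removals cost no questions: the labels on level $i-1$ were sorted in the previous round, or are all equal if $i=1$. Hence a round only asks the oracle to sort at most $K$ objects.

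\begin{theorem}
\label{thm:alg}
Every call of Algorithm~\ref{alg:search} asks $O(LK\log K)$ questions. With high probability, Algorithm~\ref{alg:learn} computes all labels correctly and $\textsc{Search}(q,L,\T)$ then finds the nearest neighbor of $q$.
\end{theorem}

We prove this in Appendix~\ref{apx:alg}. Theorems~\ref{thm:main} and~\ref{thm:trade} are deduced in Appendices~\ref{apx:main} and~\ref{apx:trade}.

\section{Conclusions}
The bounds of Tschopp and Diggavi follow from one observation: if the nearest neighbor ever looks like the worst candidate, then the next labels of all candidates are close to the query, and so there are few of them. The resulting algorithm meets its bounds on questions and memory in every execution, and only its correctness depends on chance. We do not know whether the factor $D^2$ in Theorem~\ref{thm:trade} can be lowered without using more memory.

\appendix

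\subsection{Proof of Theorem~\ref{thm:alg}}
\label{apx:alg}
We need one lemma on the random order and one on the algorithm. For $1\le i\le L$, put
\[
\lambda_i=\left\lceil \frac{4n\ln n}{b^{i-1}}\right\rceil\le\frac{6n\ln n}{b^{i-1}},
\]
where the inequality holds because $b^{i-1}<n$ and $2\ln n>1$.

\begin{lemma}
\label{lem:sample}
With high probability, for all $x\in X$ and $1\le i\le L$,
\[
\text{\rm(a)}\quad r_x(\phi_{i-1}(x))\le\lambda_i,
\qquad\qquad
\text{\rm(b)}\quad |S_i\cap\B_x(4D^2\lambda_i)|\le K .
\]
\end{lemma}
\begin{proof}
Fix $x$ and $i$. Statement (a) is trivial if $\lambda_i\ge n$. Otherwise it fails only if the $b^{i-1}$ random objects of $S_{i-1}$ all miss $\B_x(\lambda_i)$, which has probability at most $(1-\lambda_i/n)^{b^{i-1}}\le n^{-4}$.

The ball in (b) has $m\le5D^2\lambda_i$ objects, so $mb^i/n\le30bD^2\ln n\le K/6$. The probability that some $K$ of them all lie in $S_i$ is at most
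\[
\binom mK\Big(\frac{b^i}{n}\Big)^K\le\Big(\frac{e\,m\,b^i}{Kn}\Big)^K\le2^{-K}\le n^{-4}.
\]
Since $L\le n-1$, there are fewer than $n^2$ pairs $(x,i)$. The total probability of failure is thus less than $2n^{-2}\le1/n$.
\end{proof}

\begin{lemma}
\label{lem:survive}
If {\rm(a)} and {\rm(b)} hold and the stored labels of the objects in $C\supseteq S_k$ are correct, then $\textsc{Search}(z,k,C)$ reports $\phi_1(z),\dots,\phi_k(z)$ correctly.
\end{lemma}
\begin{proof}
Fix $1\le j\le k$ and let $u=\phi_j(z)$. Initially $u\in S_j\subseteq C$. It suffices to show that $u$ survives rounds $1,\dots,j$. Indeed, in round $j$ we then have $u=\phi_j(u)\in\phi_j(C)\subseteq S_j$, so $u$ is sorted first.

Suppose that $u$ is about to be removed in a round $i\le j$, and let $y$ be any object in $C$ at that moment. As the samples are nested, (a) gives $r_z(u)\le\lambda_i$ and $r_y(\phi_i(y))\le\lambda_i$. By the removal rule, \eqref{chain} and (a),
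\[
r_z(\phi_{i-1}(y))\le r_z(\phi_{i-1}(u))\le D\big(r_z(u)+r_u(\phi_{i-1}(u))\big)\le2D\lambda_i .
\]
By \eqref{fork} and (a),
\[
r_{\phi_{i-1}(y)}(\phi_i(y))\le D\big(r_y(\phi_{i-1}(y))+r_y(\phi_i(y))\big)\le2D\lambda_i .
\]
Joining these two bounds by \eqref{chain}, we get $r_z(\phi_i(y))\le4D^2\lambda_i$. Hence $\phi_i(C)\subseteq S_i\cap\B_z(4D^2\lambda_i)$, and (b) gives $|\phi_i(C)|\le K$. But the algorithm removes an object only when $|\phi_i(C)|>K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
A call has at most $L$ rounds, each of which sorts at most $K$ objects. This gives the bound on questions. Now assume (a) and (b), which hold w.h.p.\ by Lemma~\ref{lem:sample}. When Algorithm~\ref{alg:learn} treats $x_t$, the set $S_k$ is a prefix of the order that omits $x_t$, so $S_k\subseteq\{x_1,\dots,x_{t-1}\}$. By Lemma~\ref{lem:survive} and induction on $t$, all stored labels are correct. By the same lemma, $\textsc{Search}(q,L,\T)$ reports $\phi_L(q)$, the nearest neighbor of $q$.
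\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{apx:main}
\begin{proof}
Apply Theorem~\ref{thm:alg} with $b=\lceil2D\rceil$. Then $K=O(D^3\log n)$, so $\log K=O(\log\log n^{D^3})$. Since $D\le n$, we also have $L=O(\log n/\log(2D))$. A search therefore asks
\[
O(LK\log K)=O(D^3\log^2 n\log\log n^{D^3})
\]
questions, and learning consists of $n-1$ searches. The table holds $n(L+1)$ identifiers of $\lceil\log_2 n\rceil$ bits each, which is $O(n\log^2 n/\log(2D))$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}
\label{apx:trade}
\begin{proof}
Here $L=O(\log n/\log b)$, which gives the memory bound. By Theorem~\ref{thm:alg}, it remains to carry out round $i$ of Algorithm~\ref{alg:search} with $O(K)$ questions, without sorting. After the removals, a linear scan finds the closest element of $\phi_i(C)$.

For the removals, suppose that $|\phi_i(C)|>K$ at the start of the round. For each of the at most $K$ labels $a\in\phi_{i-1}(C)$, let
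\[
C_a=\{y\in C: r_z(\phi_{i-1}(y))\le r_z(a)\}.
\]
These sets grow with $r_z(a)$. Let $a^*$ be the label closest to $z$ for which $|\phi_i(C_{a^*})|>K$. The loop removes all objects outside $C_{a^*}$, and after that only objects with label $a^*$. So it needs no questions once $a^*$ and $C_{a^*}$ are known.

We find them by binary search. Split the labels still in doubt at their median $a$. Together with the earlier splits, this determines $C_a$, and the table then tells us which half contains $a^*$. The median of $m$ items, and the split around it, can be found with $O(m)$ comparisons in the worst case \cite{BFPRT}. The total is $O(K+K/2+K/4+\cdots)=O(K)$ questions.
\end{proof}

\end{document}
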